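# Critical Gain Ratios for Distributed Finite-Time Nash Equilibrium Seeking in Contractive Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the finite-time Nash equilibrium seeking algorithm of Fang, Lü and Wen, actions and estimates move at bounded speeds, and convergence is proved by making the estimates faster than the actions. We ask how slow the estimates may be. Let $\kappa$ be the ratio of the smallest estimator gain to the largest action speed. We consider games with scalar actions whose best responses are $\rho$-Lipschitz in the maximum norm, $\rho<1$, on connected undirected graphs of any size. If the estimator gains are equal, the algorithm converges in finite time whenever $\kappa>\rho$, and this bound is sharp. If, in addition, the game is quadratic with a symmetric matrix, the critical ratio is $\rho/3+O(\rho^2)$, and the obstruction is a 3:1 resonance. If the gains may differ and $\rho\le 1/64$, the critical ratio is exactly the smaller root of $8\kappa(1-\kappa)=(1+\rho)^2$. It equals $(2-\sqrt2)/4$ even for players who do not interact, so raising one estimator gain can destroy convergence.

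**AMS subject classifications:** 91A43, 93C10, 34A60

**Key words:** Nash equilibrium, distributed algorithm, finite-time convergence, critical gain, resonance.

## 1 Introduction

In a networked game, a player's cost may depend on actions that the player cannot observe. A standard remedy is to run a consensus protocol on estimates of these actions and to apply gradient play to the estimates [2, 3]. Convergence proofs usually require the consensus part to be sufficiently fast or strong.

Fang, Lü and Wen [1] obtained finite-time convergence by using sign functions in both parts. Player $i$ moves its action at speed at most $\alpha_i$ and its estimates at speed at most $\delta_i$. Their proof first makes the estimates exact and then studies the actions. For $N$ players of equal speed, their gain condition requires $\kappa=\min_i\delta_i/\max_i\alpha_i$ to exceed $N$, and they remark that it is not necessary [1, Remark 3.2]. The tracking argument of Cao and Ren [4] reduces the requirement to $\kappa>1$. No argument based on tracking an arbitrary action can go below $1$, since the action can then outrun its estimates.

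Related work treats fixed-time seeking [5], sliding-mode seeking in a duopoly [6], and quadratic games with delayed information [7]. We know of no convergence result for the algorithm of [1] with $\kappa<1$. In that regime the estimators act as rate limiters, whose phase lag is a familiar cause of oscillation in flight control [8].

In this paper we study the smallest ratio $\kappa$ that guarantees convergence when actions are scalar and best responses are contractive with modulus $\rho$. All bounds are independent of the number of players and of the connected undirected graph.

1. For equal estimator gains, the critical ratio is exactly $\rho$.
2. For equal estimator gains and the symmetric, diagonally dominant quadratic games of [1, Section 3], it lies between $\rho/(3+4\rho)$ and $\rho(1+\rho)/(3-\rho)$.
3. For arbitrary gains and $\rho\le1/64$, it is exactly $\frac12\big(1-\sqrt{1-(1+\rho)^2/2}\big)$.

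Section 2 formulates the problem. Sections 3, 4 and 5 prove the three results in this order. Section 6 gives examples, and Section 7 lists what remains open.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory and basic notations

The graph $\mathcal G$ has $N\ge2$ nodes, weights $a_{ij}\ge0$ with $a_{ii}=0$, and Laplacian $L$. The all-ones vector is $\mathbf 1$. Vector inequalities and the parts $v_\pm=\max(\pm v,0)$ are componentwise. We put $\operatorname{Sign}(t)=\{\operatorname{sign}t\}$ for $t\ne0$ and $\operatorname{Sign}(0)=[-1,1]$.

Statements about derivatives hold almost everywhere. We often use the fact that two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Thus $\dot\zeta=0$ on $\{\zeta=0\}$, and a finite maximum or minimum has the derivative of each function that attains it.

### 2.2 Problem formulation

Player $i$ has action $x_i\in\mathbb R$ and cost $f_i(x)$.

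**Assumption 2.1.** Each $f_i$ is convex and differentiable in $x_i$, with a unique minimizer $\beta_i(x_{-i})$. For a constant $\rho\in[0,1)$, every $\beta_i$ is $\rho$-Lipschitz in the maximum norm.

There is then a unique Nash equilibrium $x^*$, and $\partial f_i/\partial x_i$ has the sign of $x_i-\beta_i(x_{-i})$. For a quadratic game with $[\partial f_i/\partial x_i]_i=H(x-x^*)$, the assumption says that $H_{ii}>0$ and $\sum_{j\ne i}|H_{ij}|\le\rho H_{ii}$.

**Assumption 2.2.** $\mathcal G$ is undirected and connected.

Let $y_i=(y_{ij})_j$ be player $i$'s estimate of $x$. For scalar actions, algorithm (3.3) of [1] is

$$
\dot x_i\in-\alpha_i\operatorname{Sign}(y_{ii}-r_i),\qquad \dot y_{ij}\in\delta_i\operatorname{Sign}(\eta_{ij}),\tag{2.1}
$$

where $\alpha_i,\delta_i>0$ and

$$
r_i=\beta_i\big((y_{ij})_{j\ne i}\big),\qquad \eta_{ij}=\sum_k a_{ik}(y_{kj}-y_{ij})+a_{ij}(x_j-y_{ij}).
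$$

We consider all absolutely continuous solutions of (2.1). These include the Filippov solutions. For quadratic games the two notions coincide, because the arguments of the signs are affine coordinates on the state space. Put

$$
\underline\delta=\min_i\delta_i,\qquad \bar\alpha=\max_i\alpha_i,\qquad \kappa=\underline\delta/\bar\alpha .
$$

**Definition 2.1.** An instance consists of a game, a graph and gains. It *converges* if every solution has $x=y_1=\dots=y_N=x^*$ after a finite time. The *critical ratio* of a class of instances is the supremum of $\kappa$ over its nonconvergent members, or $0$ if there are none.

We write $\kappa_{\rm all}(\rho)$ for the critical ratio under Assumptions 2.1 and 2.2. We write $\kappa_{\rm eq}(\rho)$ when the $\delta_i$ are also required to be equal, and $\kappa_{\rm sym}(\rho)$ when, in addition, the game is quadratic with $H=H^T$.

### 2.3 Basic lemmas

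**Lemma 2.1.** *If a solution has $y_i=x$ for all $i$ after a finite time, then $x=x^*$ after a finite time.*

*Proof.* Suppose that the estimates are exact and $|x_i-x_i^*|=\|x-x^*\|_\infty>0$. Then $|r_i-x_i^*|<|x_i-x_i^*|$, so $x_i$ moves toward $x_i^*$ at speed $\alpha_i$. Hence the norm decreases at rate at least $\min_i\alpha_i$. □

The last assertion of the next lemma is essentially the tracking result of [4].

**Lemma 2.2.** *Fix $j$. After a finite time, $|\dot y_{kj}|\le\alpha_j$ for all $k$. If $\underline\delta>\alpha_j$, then after a finite time $y_{kj}=x_j$ for all $k$.*

*Proof.* The matrix $M_j=L+\operatorname{diag}(a_{kj})_k$ is positive definite. Put $s_k=\dot y_{kj}$, $g_k=\operatorname{sign}(s_k)(|s_k|-\alpha_j)_+$ and $W=\sum_k(\delta_k-\alpha_j)_+|\eta_{kj}|$. Then

$$
\dot W=\sum_kg_k\dot\eta_{kj}=-\sum_{k<l}a_{kl}(g_k-g_l)(s_k-s_l)-\sum_ka_{kj}g_k(s_k-\dot x_j)\le-g^TM_jg .
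$$

While $W>0$, some $|g_k|$ equals $\delta_k-\alpha_j>0$. So $W$ vanishes after a finite time, and then $g=0$. If $\underline\delta>\alpha_j$, then $W=0$ gives $M_j(x_j-y_{kj})_k=0$. □

We also need a variant of Levant's contraction argument for homogeneous inclusions [9].

**Lemma 2.3.** *Let $F$ be bounded and upper semicontinuous, with nonempty compact convex values and $F(cX)=F(X)$ for $c>0$. Let $D$ be a seminorm that is nonincreasing along all solutions of $\dot X\in F(X)$ and tends to $0$ along bounded ones. If every solution with $D\equiv0$ tends to $0$, then every solution vanishes after a finite time.*

*Proof.* The solutions have a common Lipschitz constant $C$. Their set is closed under locally uniform limits and under $X\mapsto X(c\,\cdot)/c$.

There exist $\varepsilon,T>0$ such that, whenever $D(X(t))\le\varepsilon\|X(t)\|$, the norm is halved within time $T\|X(t)\|$. Otherwise, rescaling and passing to a limit would give a solution with $D\equiv0$ and $\|X\|\ge1/2$ forever.

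Therefore, if $r>D(X(t_0))/\varepsilon$, the norm falls below $r$ at some time after $t_0$ and never again exceeds $(1+CT)r$. Thus $X$ is bounded, so $D\to0$, and hence $X\to0$.

Since all solutions tend to $0$, the halving property holds, with a new $T$, without the condition on $D$. By iteration, $X$ reaches $0$ within time $2T\|X(t)\|$ from any time $t$. It cannot leave $0$: if $X(t_0)=0$ and $X\ne0$ on $(t_0,t_1]$, letting $t\downarrow t_0$ gives a contradiction. □

## 3 The critical ratio for equal estimator gains

In this section and the next, $\delta_i=\delta$ for all $i$. We first remove the graph by a maximum–minimum argument of the kind used in [10]. Put

$$
\underline y_j=\min_ky_{kj},\qquad \bar y_j=\max_ky_{kj},\qquad D_j=\bar y_j-\underline y_j .
$$

**Lemma 3.1.** *Let $x_j$ be any $\alpha_j$-Lipschitz function, and let its estimates obey (2.1). Then $\underline y_j$ increases at rate $\delta$ while $x_j>\underline y_j$, and $\bar y_j$ decreases at rate $\delta$ while $x_j<\bar y_j$. The spread $D_j$ is nonincreasing. Unless $D_j\to0$, one of these two motions eventually continues forever.*

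*Proof.* Let $x_j>\underline y_j$. By connectivity, some node $k$ attaining the minimum is adjacent either to a node that does not attain it or to $j$. For this node $\eta_{kj}>0$, which gives the first claim. The second is symmetric.

If $D_j>0$, at least one of the two claims applies, so $\dot D_j\le0$. Suppose that $D_j\ge D_\infty>0$ throughout. A passage from $x_j\le\underline y_j$ to $x_j\ge\bar y_j$ spends time at least $D_\infty/(\alpha_j+\delta)$ strictly between them, where $\dot D_j=-2\delta$. There are thus only finitely many passages. So eventually either $x_j>\underline y_j$ always or $x_j<\bar y_j$ always. □

If $D_i\equiv0$, the common estimate $v_i$ of $x_i$ satisfies

$$
\dot x_i=-\alpha_iu_i,\quad \dot v_i=\delta w_i,\qquad u_i\in\operatorname{Sign}(v_i-r_i),\quad w_i\in\operatorname{Sign}(x_i-v_i).\tag{3.1}
$$

Conversely, a solution of (3.1) for all $i$, with $r_i=\beta_i(v_{-i})$, gives a solution of (2.1) on every graph by setting $y_{ki}=v_i$.

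Define $\kappa_i=\delta/\alpha_i$, $z_i=(v_i-r_i)/\delta$, $p_i=(x_i-v_i)/\alpha_i$ and $R_i=|z_i|+|p_i|$. Then

$$
\dot z_i=w_i-\dot r_i/\delta,\qquad \dot p_i=-u_i-\kappa_iw_i,\qquad \dot R_i=-u_i\dot r_i/\delta-\kappa_iw_i^2.\tag{3.2}
$$

If $\kappa_i\le1$ and $R_i>0$, then $|w_i|=1$. This is clear when $p_i\neq0$. When $p_i=0$, it follows from $\dot p_i=0$ and $|u_i|=1$.

For the counterexamples, let $\Lambda$ be the $4$-periodic function with $\Lambda(t)=1-|t|$ on $[-2,2]$. If $|b|<1$, the function

$$
\Lambda(t-t_0)-b\Lambda(t-t_1)\tag{3.3}
$$

changes sign under $t\mapsto t+2$, and it strictly rises and falls together with $\Lambda(t-t_0)$. Its sign pattern is therefore determined by one zero.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold and the estimator gains are equal. If $\kappa>\rho$, the algorithm converges. For every $\kappa\in(0,\rho)$, some quadratic game satisfying Assumption 2.1 has a nonconstant periodic solution with $\alpha_i=1$ and $\delta=\kappa$ on every connected graph. Hence $\kappa_{\rm eq}(\rho)=\rho$.*

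*Proof.* Let $\kappa>\rho$ and fix $i$. By Lemma 2.1, it suffices to show that the estimates of $x_i$ become exact. By Lemma 2.2 we may assume $\kappa_i\le1$.

Since $|\dot r_i|\le\rho\delta$, we may regard $r_i$ as an arbitrary input with this speed bound. The vector $(x_i-r_i,y_{1i}-r_i,\dots,y_{Ni}-r_i)$ then obeys an inclusion of the type in Lemma 2.3. By Lemma 3.1 and $\rho\delta<\delta$, the seminorm $D_i$ has the required properties. If $D_i\equiv0$, then (3.2) gives $\dot R_i\le\rho-\kappa_i<0$ while $R_i>0$. Lemma 2.3 now shows that the estimates become exact.

Let $0<\kappa<\rho$ and $\psi=1-\kappa$. Choose a rational $\theta$ so close to $\psi$ that $b=\kappa/\Lambda(\theta-\psi)$ lies in $(0,\rho]$. Choose $N\geq2$ with $N\theta\in4\mathbb Z$. With indices modulo $N$, put

$$
f_i=\tfrac12(x_i-bx_{i+1})^2,\qquad x_i=\Lambda(t+i\theta),\qquad v_i=\kappa\Lambda(t+i\theta-\psi).
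$$

The function $x_0-v_0$ vanishes at $\psi$, so by (3.3) it has the sign of $\dot v_0$. The function $v_0-bv_1$ vanishes at $0$, so it has the sign of $-\dot x_0$. The other players are time shifts of player $0$. Thus (3.1) holds. □

**Remark 3.1.** These cyclic games satisfy $H+H^T\ge2(1-b)I$. So no ratio below $1$ suffices for all the strongly monotone games of [1, Section 4].

**Remark 3.2.** As in [1, 2], player $i$ evaluates its gradient at $y_{ii}$, not at $x_i$. If it can use $x_i$ instead, all positive gains work under our assumptions: the arguments of Lemmas 2.1 and 3.1 show that $\max_{j,k}\{|x_j-x_j^*|,|y_{kj}-x_j^*|\}$ decreases at a fixed rate. System (3.1) also describes commands $x_i$ passed through rate-limited actuators, with gradients measured at the realized actions $v_i$. That substitution is then unavailable.

## 4 The critical ratio for symmetric quadratic games

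Let $H=H^T$ and $0<\rho<1$. Put

$$
\gamma=\frac{1-\rho}{1+\rho},\qquad \mu=\frac{1+\rho}{3-\rho},
$$

so that $\rho\le\mu<1$ and $1-\mu=2\mu\gamma$.

Consider a solution of (3.1) for all players, and let $J=\{i:\kappa_i\le\rho\}$. Call player $i$ *active* when $i\in J$ and $R_i>0$. By (3.2), the interaction of two active players contributes $H_{ij}(u_iw_j+u_jw_i)$ to the derivative of $\sum_iH_{ii}R_i$. The next lemma shows that, for small $\rho$, its average is at most about one third of its maximum.

**Lemma 4.1.** *Let $i,j\in J$ be distinct. Put $R=\min(R_i,R_j)$ and $c=\pm(u_iw_j+u_jw_i)/2$, with a fixed choice of sign. Then*

$$
\int_{[T_0,T_1]\cap\{R>0\}}(c-\mu)\,dt\le\frac{R(T_0)+R(T_1)}{3-\rho}.
$$

*Proof.* We may assume $R>0$ on $[T_0,T_1]$. The general case follows by exhausting each component of $\{R>0\}$ and summing.

By (3.2), the point $(z,p)$ of an active player crosses the axes transversally. It visits the quadrants $(+,+),(+,-),(-,-),(-,+)$ cyclically; label them $n=0,1,2,3$. In each quadrant one of $|z|,|p|$ grows from $0$ and the other shrinks to $0$, both at rates in $[1-\rho,1+\rho]$. Their roles are exchanged in the next quadrant.

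Suppose that a player stays in one quadrant during an interval of length $\tau$. Then its value of $|z|+|p|$ is at least $(1-\rho)\tau$ at both ends of that interval. Moreover, its preceding and following quadrant visits, if complete, each last at least $\gamma\tau$.

List the finitely many axis crossings of both players in time order, listing simultaneous crossings separately. They divide $[T_0,T_1]$ into gaps, possibly of length zero. Since $c=\pm\cos(\pi(n_i+n_j)/2)$, the values of $c$ on successive gaps cycle through $1,0,-1,0$.

Let $I$ be a gap with $c=1$. Let $I^+$ be the union of the next two gaps and $I^-$ the union of the previous two, as far as they exist.

Suppose that three crossings bound the two gaps of $I^+$. Two of them belong to the same player, so $I^+$ contains that player's next complete quadrant visit. Hence $\gamma|I|\le|I^+|$.

Otherwise $I^+$ extends from the right end of $I$ to $T_1$, which happens for at most one $I$. We have $R\ge(1-\rho)|I|$ at that end and $|\dot R|\le2\rho\le1+\rho$. Hence

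$$
\gamma|I|\le|I^+|+R(T_1)/(1+\rho).
$$

The same estimates hold for $I^-$, with $T_0$ in place of $T_1$. Since $1-\mu=2\mu\gamma$, summing gives

$$
\sum_I(1-\mu)|I|\le\mu\sum_I\big(|I^-|+|I^+|\big)+\frac{R(T_0)+R(T_1)}{3-\rho}.
$$

In the sum on the right, a gap with $c=0$ occurs at most once, and a gap with $c=-1$ at most twice. On these gaps $c-\mu$ equals $-\mu$ and $-1-\mu\le-2\mu$, respectively. This proves the lemma. □

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold with $\rho>0$, the game is quadratic with $H=H^T$, and the estimator gains are equal. If $\kappa>\rho\mu$, the algorithm converges. For every $0<\kappa\le\rho/(3+4\rho)$, some two-player instance of this kind has a nonconstant periodic solution. Hence*

$$
\frac{\rho}{3+4\rho}\le\kappa_{\rm sym}(\rho)\le\frac{\rho(1+\rho)}{3-\rho}.
$$

*Proof.* *Convergence.* Translate $x^*$ to $0$. By Lemmas 2.3 and 3.1, with $D=\sum_jD_j$, it suffices to treat solutions of (3.1).

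After a finite time, every $j\notin J$ has $p_j=0$ and $|w_j|\le\rho$. Indeed, if $\rho<\kappa_j\le1$, then $R_j$ vanishes by (3.2). If $\kappa_j>1$, then $p_j$ vanishes by Lemma 2.2, and either $\alpha_j\le\rho\delta$ or $x_j$ catches and follows $r_j$. Restart time at that moment. Every player who is not active now has $|w_j|\le\rho\le\mu$.

Put $V=\sum_{i\in J}H_{ii}R_i$ and $c_{ij}=\operatorname{sign}(H_{ij})(u_iw_j+u_jw_i)/2$. Since $-H_{ii}\dot r_i/\delta=\sum_{j\ne i}H_{ij}w_j$, equation (3.2) gives

$$
\dot V\le-(\kappa-\rho\mu)\sum_{i\text{ active}}H_{ii}+\sum_{\substack{i<j\\ \text{both active}}}2|H_{ij}|(c_{ij}-\mu).
$$

Diagonal dominance gives $\sum_{i<j,\ i,j\in J}2|H_{ij}|\min(R_i,R_j)\le\rho V$. Integrating and using Lemma 4.1 with $\rho/(3-\rho)\le1/2$, we obtain

$$
V(T)+2(\kappa-\rho\mu)\int_0^T\sum_{i\text{ active}}H_{ii}\,dt\le3V(0).
$$

So $V$ vanishes at some time. The same inequality, started at that time, shows that it stays zero. All estimates are then exact, and Lemma 2.1 applies.

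*A 3:1 resonance.* Let $\delta=1$, $\alpha_1=\alpha_2=1/\kappa$ and $h=(1+\kappa)/(1-\kappa)$. Since $\kappa<1/7$, we have $1<h<4/3$. Define

$$
b_1=\frac{(h-1)(1+h^2+h^4)}{h^5-h^4+h^3-3h^2+3h+1},\qquad b_2=\frac{h^3-1}{h^3+1},\qquad H=\begin{pmatrix}b_2&b_1b_2\\b_1b_2&b_1\end{pmatrix}.
$$

Three times the denominator of $b_1$ equals

$$
(5-3h)(1+h^2+h^4)+2(h-1)^2(3h^3+2h^2+4h-1).
$$

Thus $0<b_1\le3(h-1)/(5-3h)=3\kappa/(1-4\kappa)\le\rho$. Also $0<b_2=(3\kappa+\kappa^3)/(1+3\kappa^2)\le3\kappa\le\rho$. So Assumption 2.1 holds, with $z_1=v_1+b_1v_2$ and $z_2=v_2+b_2v_1$.

Let $T=1+h+\dots+h^5$. On $[0,T]$ take $v_1=t-T/2$, and let player 2 pass through six consecutive intervals:

| Length | $h^2$ | $h^5$ | $h^4$ | $h$ | $1$ | $h^3$ |
|---|---|---|---|---|---|---|
| $u_2$ | $1$ | $1$ | $-1$ | $-1$ | $1$ | $1$ |
| $w_2$ | $1$ | $-1$ | $-1$ | $1$ | $1$ | $-1$ |

Start from $z_2(0)=0$ and $p_2(0)=(1+\kappa)h^2$, with $\dot z_2=w_2+b_2$ and $\dot p_2=-u_2-\kappa w_2$. Since $1+b_2=h^3(1-b_2)$, the function $z_2$ vanishes after intervals 2, 4 and 6. Since $1+\kappa=h(1-\kappa)$, the function $p_2$ vanishes after intervals 1, 3 and 5, and $p_2(T)=-p_2(0)$. Their signs agree with the table.

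For player 1, put $t^*=hT/(1+h)=h+h^3+h^5$. Take $p_1(0)=0$, with $u_1=-1$ before $t^*$ and $u_1=1$ after it. Then $p_1>0$ on $(0,T)$ and $p_1(T)=0$. Since $h^2<t^*<h^2+h^5+h^4$,

$$
2v_1(t^*)=(h-1)(1+h^2+h^4),
$$

$$
2v_2(t^*)=b_2T+4h^2-2t^*=-(h^5-h^4+h^3-3h^2+3h+1).
$$

Hence the strictly increasing function $z_1$ vanishes at $t^*$, as required. The state at $T$ is the negative of the state at $0$, so the solution extends with period $2T$. □

## 5 The critical ratio for unequal estimator gains

Let $\kappa_*(\rho)$ be the smaller root of $8\kappa(1-\kappa)=(1+\rho)^2$. For $0\le\rho\le1/64$ we have $1/7<\kappa_*(\rho)<1/6$.

The spread argument no longer applies, so we study the network as seen from a fixed player $i$. Scale the weights so that $a=(a_{il})_{l\ne i}$ has sum $1$. Let $L'$ be the Laplacian of $\mathcal G$ with node $i$ deleted, and put

$$
M=L'+2\operatorname{diag}(a),\qquad Q(s)=s^TMs\ge2(a^Ts)^2,\qquad \mathcal B=\{s:|s_l|\le\delta_l\text{ for all }l\ne i\}.
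$$

The matrix $M$ is positive definite, has nonpositive off-diagonal entries, and satisfies $M\mathbf 1=2a$. Call $s\in\mathcal B$ *admissible for* $\xi\in\mathbb R$ if $(Ms)_l=\xi a_l$ whenever $|s_l|<\delta_l$.

The next lemma compares the whole network with a single neighbor of random gain.

**Lemma 5.1.** *There is a random variable $\Delta\ge\underline\delta$ such that, for every $\xi\ge0$ and with $\Delta_\xi=\min(\Delta,\xi/2)$:*

*(a) $\Phi(\xi):=\max_{s\in\mathcal B}\big(2\xi a^Ts-Q(s)\big)=2\mathbb E[\xi\Delta_\xi-\Delta_\xi^2]$;*

*(b) $Q(s)\ge2\mathbb E\Delta_\xi^2$ whenever $s$ is admissible for $\xi$ or $-\xi$.*

*Proof.* The set $\{s:s_l\le\delta_l,\ Ms\le\xi a\}$ contains $0$ and is closed under componentwise maxima. It therefore has a greatest element $\bar s=\bar s(\xi)\ge0$; this is the classical order argument of [11]. By maximality, $(M\bar s)_l=\xi a_l$ whenever $\bar s_l<\delta_l$. So $\bar s$ satisfies the optimality conditions in (a) and is the unique maximizer.

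As a greatest element, $\bar s(\xi)$ is nondecreasing and concave in $\xi$. It is bounded, and it equals $\frac\xi2\mathbf 1$ for $\xi\le2\underline\delta$. We may thus define $\Delta\geq\underline\delta$ by letting $\mathbb P(\Delta>\xi/2)$ be the right derivative of $2a^T\bar s(\xi)$. Then $a^T\bar s=\mathbb E\Delta_\xi$. Integrating $\Phi'=2a^T\bar s$ proves (a), and gives $Q(\bar s)=2\mathbb E\Delta_\xi^2$.

For (b), assume by symmetry that $s$ is admissible for $\xi$. Put $A=\bar s-s$, $B=\bar s+s$ and $\langle X,Y\rangle=X^TMY$. We must show that $\langle A,B\rangle\le0$.

If $A_l\le0$, then $(MA_+)_l\le0$. If $A_l,B_l>0$, then $|s_l|<\delta_l$, so $(MA_+)_l\le(MA)_l\le0$. Hence $\langle A_+,B_+\rangle\le0$.

On the supports of $A_-$ and $B_-$ we have $\bar s_l<|s_l|\le\delta_l$, so $(M(A+B))_l=2\xi a_l\ge0$. Consequently,

$$
\begin{aligned}
\langle A,B\rangle&\le\langle A,B\rangle+\langle A_-+B_-,A+B\rangle\\
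&=\langle A_+,B_+\rangle-\langle A_-,B_-\rangle+\langle A_-,A\rangle+\langle B_-,B\rangle\\
&\le-\langle A_-,B_-\rangle-Q(A_-)-Q(B_-)\le0 .
\end{aligned}
$$

The last line uses $\langle X_-,X_+\rangle\le0$ and the Cauchy–Schwarz inequality. □

**Theorem 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold with $\rho\le1/64$. For arbitrary gains with $\kappa>\kappa_*(\rho)$, the algorithm converges. Moreover,*

$$
\kappa_{\rm all}(\rho)=\kappa_*(\rho)=\tfrac12\Big(1-\sqrt{1-(1+\rho)^2/2}\Big).
$$

*Proof.* *Step 1: a Lyapunov function.* Fix $i$. By Lemma 2.1, it suffices to show that the estimates of $x_i$ become exact. By Lemma 2.2 we may assume $\alpha_i\ge\underline\delta$. Rescale time so that $\alpha_i=1$, and write $d=\delta_i$. Then $1/7<\underline\delta\le1$ and $\bar\alpha<7\underline\delta$.

By Lemma 2.2, after a finite time $|\dot r_i|\le\sigma:=\rho\min(d,\bar\alpha)$. Since $\sigma<\underline\delta/9\le\min(\underline\delta,1/3)^2$, we can fix $\nu$ with

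$$
\sqrt\sigma<\nu<\min(\underline\delta,1/3).
$$

Put $z=y_{ii}-r_i$, $u=-\dot x_i$, $s_0=\dot y_{ii}$, $s=(\dot y_{li})_{l\ne i}$, $m=a^Ts$ and $\xi=s_0-u$. Then

$$
(\dot\eta_{li})_{l\ne i}=\xi a-Ms,\qquad \dot\eta_{ii}=m-s_0 .
$$

In particular, $s$ is admissible for $\xi$. For constants $c,\lambda>0$ chosen below, let

$$
V=\sum_{l\ne i}\delta_l|\eta_{li}|+c|\eta_{ii}|+\lambda|z|.
$$

Its derivative is

$$
\dot V=\xi m-Q(s)+\frac cd\,s_0(m-s_0)+\lambda u(s_0-\dot r_i).
$$

The estimates of $x_i$ are exact when $V=0$. We show that $\dot V$ is at most a negative constant while $V>0$.

*Step 2: times with $z=0$.* Here $s_0=\dot r_i$, so $|s_0|\le\sigma<d$. Hence $\eta_{ii}=0$, $m=s_0$, $|\xi|\le2$ and $\dot V=\xi m-Q(s)$. If $|\xi|\ge2\nu$, Lemma 5.1(b) gives $\dot V\le2\sigma-2\nu^2<0$.

If $|\xi|<2\nu$, let $\chi$ be the continuous function that equals the identity outside $(-\underline\delta,\underline\delta)$, vanishes at $\xi/2$, and is affine on the two remaining intervals. All its slopes are at least $1/2$. Admissibility gives

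$$
\dot V=s^T(\xi a-Ms)=-\chi(s)^TM\big(s-\tfrac\xi2\mathbf 1\big)\le-\tfrac12Q\big(s-\tfrac\xi2\mathbf 1\big).
$$

Since $V>0$, some $|s_l|$ equals $\delta_l$. So $\dot V\le-\frac12\lambda_{\min}(M)(\underline\delta-\nu)^2$.

*Step 3: times with $z\ne0$.* By symmetry take $u=1$. According as $\eta_{ii}$ is negative, positive or zero, $s_0$ equals $-d$, $d$ or $m$. Using $\sigma\le\rho d$, we get respectively

$$
\dot V\le\Phi\big(\tfrac{1+d+c}2\big)-cd-\lambda d(1-\rho),\tag{5.1}
$$

$$
\dot V\le(c+d-1)m-Q(s)-cd+\lambda d(1+\rho),\tag{5.2}
$$

$$
\dot V\le m^2+(\lambda-1)m-Q(s)+\lambda\sigma.\tag{5.3}
$$

In (5.3), $\xi=m-1$, so either $|m|\ge1/3$ or $|\xi|/2\ge1/3$. Both imply $Q(s)\ge2\nu^2$. Thus, when $\lambda=1$, the right side of (5.3) is at most $\sigma-Q(s)/2\le\sigma-\nu^2<0$.

We choose $c$ and $\lambda$ in three cases. When $d<3/8$, write $q=2\mathbb E\Delta_{1-d}^2$.

*Case 1: $d\ge3/8$.* Take $c=3d$ and $\lambda=1$. Since $Q(s)\ge2m^2$, the right sides of (5.1) and (5.2) are at most $1/8-d^2+\rho d<0$.

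*Case 2: $d<3/8$ and $q\le9d^2/8$.* Take $c=1+d$ and $\lambda=1$. The right side of (5.2) is at most $-d^2/2+\rho d<0$.

Put $C_d=\max\{2(1+d),(1+d)^2/(1-d)\}$. Lemma 5.1(a) gives

$$
\Phi(1+d)\le\mathbb E\min\{2(1+d)\Delta,(1+d)^2/2\}\le C_d\,\mathbb E\Delta_{1-d}\le\tfrac34C_d\,d .
$$

The inequality $\frac34C_d<2+d-\rho$ holds at $d=0$ and at $d=3/8$, and hence between them by convexity. So the right side of (5.1) is negative.

*Case 3: $d<3/8$ and $q>9d^2/8$.* Take $c=1-d$ and write $K=d(1-d)$. In (5.2) and (5.3) we have $|\xi|\ge1-d$, so $Q(s)\ge q$. In (5.3) also $|m|\le d$. For $\lambda\ge1$, both right sides are therefore at most $\lambda d(1+\rho)-q-K$.

This bound is negative for $\lambda<\lambda^*:=(q+K)/(d(1+\rho))$, and $\lambda^*>1$ because $d/8>\rho$. For $\lambda$ slightly below $\lambda^*$, the right side of (5.1) is also negative, provided that $(1+\rho)(\Phi(1)-K)<(1-\rho)(q+K)$. By Lemma 5.1 this condition reads

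$$
\mathbb E\big[(1+\rho)(\Delta_1-\Delta_1^2)-(1-\rho)\Delta_{1-d}^2\big]<K .
$$

If $\Delta\le(1-d)/2$, the integrand is

$$
(1+\rho)\Delta-2\Delta^2\le(1+\rho)^2/8<K,
$$

because $\kappa_*(\rho)<d<1/2$. Otherwise the integrand is at most $\frac14\big(1+\rho-(1-\rho)(1-d)^2\big)\le\frac14(2d-d^2+2\rho)$. This is less than $K$, because $d(2-3d)>1/8>2\rho$. Convergence is proved.

*Step 4: sharpness.* Take a rational $b\in[0,\rho]$, put $\psi=1-b$, and choose $n\ge2$ with $n\psi\in4\mathbb Z$. For each $i\in\mathbb Z_n$ there are two players:

- a main player $i$, with cost $\frac12(x_i-bx_{i+1})^2$ and estimator gain $d$;
- a helper $i'$, with cost $\frac12x_{i'}^2$ and estimator gain $d'$.

All action speeds are $1$. Join $i$ to $i'$ with weight $1$, and join each pair of helpers with a small weight $\varepsilon>0$. Put $\omega=1+(n-1)\varepsilon/(1+\varepsilon)$. Let $d$ be the smaller root of $4(1+\omega)d(1-\omega d)=(1+b)^2$, and put

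$$
d'=\frac{1+b}{2(1+\omega)},\qquad \phi=\frac d{d'}-b .
$$

As $\varepsilon\to0$, we have $d\to\kappa_*(b)$ and $d'\to(1+b)/4$. So for small $\varepsilon$ we have $d<d'$, $0<\phi<\psi$ and $1-\omega d-(1+\omega)d'>0$.

Set the helpers' actions and all estimates of them to zero. Let $x_0=\Lambda(t)$. Its estimate is $v=d\Lambda(t-\psi)$ at every main player, $y=d'\Lambda(t-\phi)$ at helper $0'$, and $(v+\varepsilon y)/(1+\varepsilon)$ at the other helpers. For $x_i$ and its estimates, replace $t$ by $t+i\psi$. We check (2.1) for $x_0$ and its estimates.

- The function $y_{00}-r_0=d(\Lambda(t-\psi)-b\Lambda(t))$ vanishes at $0$. By (3.3) it has the sign of $-\dot x_0$.
- At helpers other than $0'$, $\eta$ vanishes and the speed is at most $d'$.
- At main players, $\eta$ is a positive multiple of $y-v$. This vanishes at $\psi$, so by (3.3) it has the sign of $\dot v$.
- At helper $0'$, $\eta=x_0+\omega v-(1+\omega)y$. Its value at $\phi$ is $1+b-(1-\omega d)d/d'-(1+\omega)d'=0$, so it also vanishes at $\phi-2$. It increases on $[\phi-2,0]$ and decreases on $[0,\phi]$. Hence it has the sign of $\dot y$.

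This is a nonconstant periodic solution with $\kappa=d$. Letting $\varepsilon\to0$ and then $b\to\rho$ completes the proof. □

## 6 Examples

**Example 6.1.** The game in [1, Section 5] has

$$
H=\begin{pmatrix}5&1&0\\1&3&1\\0&1&4\end{pmatrix},\qquad(\alpha_1,\alpha_2,\alpha_3)=(5,4,3),\qquad\rho=\tfrac23 .
$$

The condition of [1, Theorem 3.1], with the speed bound $\sqrt{50}$, asks for $\underline\delta>\sqrt{150}\approx12.2$. By Theorem 4.1, any common gain $\delta>50/21\approx2.38$ suffices on every connected graph. The estimates may thus be slower than every player.

**Example 6.2.** Take two adjacent players with $f_i=x_i^2/2$ and $\alpha_1=\alpha_2=7$, so that $\rho=0$. For $(\delta_1,\delta_2)=(1,1)$ the algorithm converges by Theorem 3.1. Raising $\delta_2$ to $2$ creates the periodic solution

$$
x_1=7\Lambda(t),\qquad y_{21}=2\Lambda(t-\tfrac12),\qquad y_{11}=\Lambda(t-1),
$$

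with all other variables zero. Indeed, $y_{11}$ vanishes at $0$, and $y_{21}-y_{11}$ vanishes at $1$. The function $x_1+y_{11}-2y_{21}$ takes the values $0,1,5,0$ at its consecutive corners $-\frac32,-1,0,\frac12$. For $(\delta_1,\delta_2)=(1.03,2)$, Theorem 5.1 restores convergence.

## 7 Conclusion

For scalar games with contractive best responses, the estimates in (2.1) need not be as fast as the actions. With equal estimator gains the critical ratio is $\rho$, and symmetry of a quadratic game lowers it to $\rho/3+O(\rho^2)$. With unequal gains it tends to $(2-\sqrt2)/4$ as the interaction vanishes. We have not determined $\kappa_{\rm sym}$ beyond first order, nor $\kappa_{\rm all}(\rho)$ for $\rho>1/64$. Vector-valued actions also remain open.
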